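# Edge Thresholds for Sparsity Constrained Maximum Likelihood in Tensor-variate Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhang and Gu (2017) estimate the Kronecker factors of a tensor precision matrix by maximizing the likelihood under a sparsity constraint on each factor. We determine how many edges the constraints can allow before the likelihood becomes unbounded. Let $q\ge p$ be the two largest dimensions, let $N$ be the number of observed fibers of length $q$, and put $h=N/p$. If $q>N$, the threshold is almost surely asymptotic to $\min\{\max(h-1,1)q,\ N(N+1)/2\}$ as $p\to\infty$ with the tensor order fixed. This can be smaller, by a factor of order $p$, than the threshold when the other factors are known. If $q=N-r<N$ and the unconstrained likelihood is unbounded, the threshold has order $q(r+\sqrt q)$, with constants depending on $h$. Finally, suppose that $q>N$, that the true factors are feasible and have bounded spectra, and that the edge budget $e$ is below a small constant fraction of the threshold. Then, with high probability, every global maximizer estimates the largest factor at the rate $\sqrt{(e+q)\log q/N}$, once its scale is fixed and its eigenvalues are clipped.

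## 1 INTRODUCTION

In the tensor-variate Gaussian graphical model, one observes $n$ independent centered Gaussian arrays of size $m_1\times\cdots\times m_K$ with precision matrix $\Omega_K^*\otimes\cdots\otimes\Omega_1^*$. The support of each factor is a conditional independence graph. The model is attractive because one array contains many fibers. With $m=\prod_km_k$, a statistician who knew all factors but the $k$-th would hold $nm/m_k$ independent samples for it.

Xu, Zhang and Gu (2017) introduced the maximum likelihood estimator under the constraints $\|\Omega_k\|_{0,0}\le s_k$, together with a gradient method for computing it. Their analysis is local. It gives the error $\sqrt{m_ks_k^*\log m_k/(nm)}$, where $s_k^*=\|\Omega_k^*\|_{0,0}$, which is the rate available when the other factors are known. They also suggest that one observation is enough when the dimensions are comparable.

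We ask how far such a guarantee can extend to the estimator itself. Order the dimensions as $2\le m_1\le\cdots\le m_K$, with $K\ge2$, and write

$$p=m_{K-1},\qquad q=m_K,\qquad N=nm/q,\qquad h=N/p .$$

Suppose first that only $\Omega_K^*$ is unknown. If $q\le N$, the likelihood is almost surely bounded. If $q>N$, it becomes unbounded exactly when the budget allows a clique on $N+1$ vertices, that is, at $\binom{N+1}{2}$ edges. When all factors are unknown, we prove the following.

1. For $q>N$, the likelihood is almost surely unbounded once $\Omega_K$ may have
$$E=\min\Big\{\max(h-1,1)\,q,\ \binom{N+1}{2}\Big\}\tag{1.1}$$
edges. For fixed $K$ and $p\to\infty$, the estimator almost surely exists up to $(1-o(1))E$ edges in total. For a single non-square matrix, a path already destroys it.

2. For $q=N-r<N$, the two largest factors can degenerate together. Whenever the unconstrained likelihood is unbounded, the threshold has order $q(r+\sqrt q)$, with constants depending on $h$. For small $r$, the two budgets trade off along a curve on which their product has order $q^3$.

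3. For $q>N$, the estimator is accurate up to a constant fraction of $E$, provided the true factors are feasible and have bounded spectra. If the total budget is also $O(s_K^*)$, every global solution attains the rate of Xu et al. for the largest factor, after rescaling and eigenvalue clipping.

Section 2 discusses earlier work, and Section 3 gives the estimator and the basic constructions. Section 4 states the theorems and Section 5 evaluates them on examples. Section 6 concludes. The remaining proofs are in the appendices.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $x^\pm=\max(\pm x,0)$. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $\|\cdot\|$ is the Euclidean or spectral norm. For a symmetric matrix $A$, the number of edges $e(A)$ counts the pairs $i<j$ with $A_{ij}\ne0$. For a set $H$ of coordinates, $\mathbb R^H$ is the space of vectors supported on $H$. Subscripts on the constants $c,C$ show what they may depend on.

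## 2 RELATED WORK

When $K=1$ and the graph is given, existence of the maximum likelihood estimator is a classical question (Dempster, 1972; Buhl, 1993). It is closely tied to rigidity theory (Gross and Sullivant, 2018; Bernstein et al., 2024). The coned cycle in Lemma 3.2 comes from that subject. It is a version, in any dimension, of the Grünbaum frameworks of Kelly and Micheletti (2014).

For Kronecker models without sparsity, sample size thresholds were studied by Drton et al. (2021) and determined for matrices by Derksen and Makam (2021). The latter work uses the link to invariant theory found by Améndola et al. (2021). The closest result to ours is that of Derksen, Makam and Walter (2022, Theorems 1.1 and 1.5). Put

$$R=nm+\sum_{\emptyset\ne I\subseteq[K]}(-1)^{|I|}\gcd(m_k:k\in I)^2 .$$

They prove that an unconstrained maximizer exists almost surely if $R\ge0$, and that the likelihood is always unbounded if $R<0$. The first case includes $q\le N/2$ and $q=N$, and the second includes $q>N$. Our results quantify the second case by finding how sparse a diverging sequence can be. Our limiting flags follow the idea of the Hilbert–Mumford criterion. Sparse matrices do not form a group, however, so we use dimension counts in place of invariant theory.

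Zhan and Katzfuss (2026) study Kronecker products of inverse Cholesky factors with prescribed supports. Their general sufficient condition for existence is $n>p/q+q/p$ for matrices, and it does not improve with sparsity. They leave the sparse threshold between this condition and the one needed for a single block update. In our problem the supports are also chosen from the data.

Error bounds for the unconstrained maximizer are given by Franks et al. (2021) and He and Cheng (2026), and necessarily require $q\le N$. Rates for sparse models have been proved for local optima of penalized likelihoods (He et al., 2014) and for particular procedures (Zhou, 2014; Sun et al., 2015). Those results do not concern the global solution of the cardinality constrained problem. Our error bound uses the square-root likelihood ratio and bracketing method of Wong and Shen (1995).

## 3 THE ESTIMATOR AND THE CONSTRUCTIONS

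### 3.1 Tensor Algebra

Let $\mathcal T_1,\dots,\mathcal T_n$ be the observations. Fixing the sample and the first $K-2$ indices cuts the data into $h$ slices $X_1,\dots,X_h\in\mathbb R^{p\times q}$. Stacking the slices gives a matrix $Y\in\mathbb R^{N\times q}$, whose rows are the mode-$K$ fibers.

"Almost surely" means outside a Lebesgue null set of data. Such statements therefore hold for all true precision matrices. We always discard the null set on which some square submatrix of $Y$ is singular.

### 3.2 Estimator

For $\Omega=(\Omega_1,\dots,\Omega_K)$, put $\Omega^\otimes=\Omega_K\otimes\cdots\otimes\Omega_1$ and

$$Q(\Omega)=\sum_{a=1}^n\mathrm{vec}(\mathcal T_a)^\top\Omega^\otimes\,\mathrm{vec}(\mathcal T_a),\qquad \mathcal L(\Omega)=\frac{Q(\Omega)}{nm}-\sum_{k=1}^K\frac{\log\det\Omega_k}{m_k}.\tag{3.1}$$

Given integer budgets $0\le e_k\le\binom{m_k}{2}$, the estimator of Xu et al. solves

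$$\min_{\Omega\in\mathcal F}\mathcal L(\Omega),\qquad\mathcal F=\{\Omega:\ \Omega_k\succ0,\ e(\Omega_k)\le e_k\text{ for all }k\}.\tag{3.2}$$

Their parameters are $s_k=m_k+2e_k$. We write $e=\sum_ke_k$, and call (3.2) *unbounded* if its infimum is $-\infty$. The *edge threshold* $e^\dagger$ is the least $e$ for which some choice of budgets makes (3.2) unbounded. It is infinite if there is no such choice.

### 3.3 Diverging Sequences

All our examples use the following two lemmas.

**Lemma 3.1.** Let $A\succeq0$ be $p\times p$ and $B\succeq0$ be $q\times q$. Suppose that $AX_aB=0$ for all $a\in[h]$ and that
$$\frac{\operatorname{rank}A}{p}+\frac{\operatorname{rank}B}{q}>1 .$$
Then (3.2) is unbounded whenever $e_{K-1}\ge e(A)$ and $e_K\ge e(B)$.

*Proof.* Take $\Omega_{K-1}=I+tA$ and $\Omega_K=t^{-1}I+B$, with identity matrices in the other modes. Then $Q=\sum_a\operatorname{tr}(X_a^\top\Omega_{K-1}X_a\Omega_K)$ stays bounded as $t\to\infty$. The sum of determinant terms in (3.1) is $(\operatorname{rank}A/p+\operatorname{rank}B/q-1)\log t+O(1)$. ∎

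**Lemma 3.2.**

(a) Every subspace $W\subseteq\mathbb R^q$ is the kernel of some $B\succeq0$ with $e(B)\le q\dim W$.

(b) Let $q>h$, and let any $h$ rows of $Z\in\mathbb R^{q\times h}$ be independent. Then the column space of $Z$ is the kernel of some $B\succeq0$ with $e(B)\le\max(h-1,1)\,q$.

*Proof.* (a) Write $W=\{x:x_{H^c}=Mx_H\}$ with $|H|=\dim W$, and use the quadratic form $\|x_{H^c}-Mx_H\|^2$. Every edge meets $H$.

(b) For $h=1$, use the path form $\sum_{i<q}(x_i/Z_i-x_{i+1}/Z_{i+1})^2$.

For $h=2$, change the basis of the column space, and rescale and permute the coordinates, so that the rows are $(1,y_i)$ with $y_1<\cdots<y_q$. The form
$$\sum_{i<q}\frac{(x_{i+1}-x_i)^2}{y_{i+1}-y_i}-\frac{(x_q-x_1)^2}{y_q-y_1}$$
is supported on a cycle. By Cauchy–Schwarz it is nonnegative, and it vanishes exactly when $x$ is an affine function of $y$.

For $h\ge3$, let $H=[h-2]$ and change basis so that $Z=\begin{pmatrix}I&0\\M&Z'\end{pmatrix}$. The block $Z'$ has two columns, and any two of its rows are independent. Evaluate its cycle form at $x_{H^c}-Mx_H$. The result has the required kernel. At most $(h-2)q$ of its edges meet $H$, and at most $q$ do not. ∎

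## 4 MAIN THEORY

We begin with the high-dimensional case.

**Theorem 4.1.** Let $q>N$, and define $E$ by (1.1). The following hold almost surely.

(i) If $e_K\ge E$, then (3.2) is unbounded, whatever the other budgets are.

(ii) For each $\varepsilon>0$ there is a number $p_0(K,\varepsilon)$ such that (3.2) has a solution whenever $p\ge p_0$ and $e\le(1-\varepsilon)E$.

Thus $e^\dagger=(1-o(1))E$ as $p\to\infty$ with $K$ fixed, uniformly in the other dimensions and in $n$.

**Remark 4.2.** Xu et al. take $s_k\ge36s_k^*$, which allows at least $17q$ edges in the last mode. With this tuning, their estimator almost surely does not exist if $q>N$ and $h\le18$, even when every true factor is the identity. This does not contradict their convergence theorem. Its initialization radius is positive for the largest mode only if $m>(6Kq)^2$, which forces $q\le N/2$. It does show that a local method which succeeds on one non-square matrix cannot be solving (3.2).

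When $q<N$, the problem in each factor separately is bounded. The joint problem can still be unbounded.

**Theorem 4.3.** Let $q=N-r$ with $r\ge1$. The following hold almost surely.

(i) If $e_{K-1}>2hpr$ and $e_{K-1}e_K\ge2h^2p^2q$, then (3.2) is unbounded.

(ii) There is $c_h>0$ such that, if (3.2) is unbounded and $e\le c_hq^2$, then
$$e_{K-1}\ge\frac{qr}{16h}\qquad\text{and}\qquad e_{K-1}e_K\ge\frac{pq^2}{64h}.$$

(iii) If $R<0$, then $c_h'\,q(r+\sqrt q)\le e^\dagger\le C_h\,q(r+\sqrt q)$.

**Remark 4.4.** Here $p\le q<hp$, so the conditions in (i) and (ii) agree up to constants depending on $h$. In all cases not covered by Theorem 4.1 or Theorem 4.3(iii), we have $R\ge0$ and hence $e^\dagger=\infty$ almost surely.

Existence alone does not imply accuracy. To study accuracy we use the spectral condition of Xu et al.

**Assumption 4.5.** The eigenvalues of every $\Omega_k^*$ lie in $[1/\nu,\nu]$.

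The condition applies only to the truth, and (3.2) remains free of eigenvalue constraints. Let $\psi(x)=\log\cosh(x/2)$ and

$$D(\Omega)=\sum_{i=1}^m\psi\Big(\log\lambda_i\big((\Omega^{*\otimes})^{-1}\Omega^\otimes\big)\Big).$$

This is the Rényi divergence of order $1/2$ between the fitted and the true law.

**Theorem 4.6.** Let $q>N$ and let Assumption 4.5 hold. Suppose that $\Omega^*\in\mathcal F$ and $e\le c_KE$, for a sufficiently small $c_K>0$. With probability at least $1-1/q$, problem (3.2) has a solution, and every solution satisfies

$$nD(\widehat\Omega)\le C_K(e+q)\log(\nu q).\tag{4.1}$$

Fix the unidentifiable scales by requiring $\det\widehat\Omega_k=\det\Omega_k^*$ for $k<K$. Let $\Pi$ replace all eigenvalues above $\nu$ by $\nu$. On the same event,

$$\|\Pi(\widehat\Omega_K)-\Omega_K^*\|_F\le C_K\,\nu\sqrt{\frac{(e+q)\log(\nu q)}{N}}.\tag{4.2}$$

**Remark 4.7.** For bounded $\nu$ and $e=O(s_K^*)$, the right side of (4.2) has order $\sqrt{m_Ks_K^*\log m_K/(nm)}$. The rate of Xu et al. for the largest factor thus extends to global solutions up to a constant fraction of $E$. At $E$ there is no solution left to analyze.

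## 5 EXAMPLES

Table 1 evaluates the theorems as $p\to\infty$. For two matrices we have $R=\gcd(p,q)^2-(q-p)^2$.

Table 1: Number of edges at which the likelihood becomes unbounded.

| Data | Other factors known | All factors unknown |
|---|---|---|
| One $p\times q$ matrix, $p<q\le p^2/2$ | $\sim p^2/2$ | $\sim q$ |
| One $p\times p\times2p^2$ tensor | $\sim p^4/2$ | $\sim2p^3$ |
| Two $p\times(2p+1)$ matrices | $\sim2p^2$ | $\sim2p$ |
| Two $p\times2p$ matrices | $\infty$ | $\infty$ |
| Two $p\times(2p-1)$ matrices | $\infty$ | $\Theta(p^{3/2})$ |
| Two $p\times\frac74p$ matrices, $p$ divisible by 4 | $\infty$ | $\Theta(p^2)$ |

Rows three to five differ by one column at a time. Across them, the threshold goes from linear to infinite and then to order $p^{3/2}$.

## 6 CONCLUSIONS

The sparsity constrained Kronecker likelihood can tolerate far fewer edges than its individual blocks can. We found the threshold with its leading constant for $q>N$, when $K$ is fixed and $p\to\infty$. For $q<N$ we found it up to constants depending on $h$. We have not determined those constants, or whether the infimum is attained below the threshold when $q<N$. The accuracy of the estimator for budgets between $c_KE$ and $E$ also remains open.

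## A TECHNICAL LEMMAS

We use three standard facts about semialgebraic sets (Bochnak et al., 1998).

- Images under semialgebraic maps, and closures, do not increase dimension.
- The dimension of a set is at most the dimension of its image plus the largest fiber dimension.
- A positive semialgebraic function that tends to zero at infinity is eventually at most $x^{-\delta}$, for some $\delta>0$.

A *family* is a semialgebraic set that does not depend on the data. The first two facts give the following principle.

**Counting principle.** Suppose that a family of dimension $d$ indexes, semialgebraically, sets of data of codimension greater than $d$. Then the union of these sets is null.

Only finitely many families occur below, since there are finitely many graphs, dimensions and index sets. We discard all the resulting null sets at once.

### A.1 Limits of Sparse Matrices

**Lemma A.1.** Suppose that (3.2) has no solution. Then there are graphs $G_k$ with at most $e_k$ edges, matrices $\Omega_k^{(t)}\succ0$ supported on $G_k$, and numbers $\tau_t\to\infty$ with the following properties.

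An ordered orthonormal eigenbasis of $\Omega_k^{(t)}$ converges to a basis $v_{k,1},\dots,v_{k,m_k}$, and $\tau_t^{-1}\log\lambda_i(\Omega_k^{(t)})\to w_k(i)$. Each $w_k$ sums to zero, and not all of them vanish. With $S(i)=\sum_kw_k(i_k)$, we have

$$\langle\mathcal T_a,\ v_{1,i_1}\otimes\cdots\otimes v_{K,i_K}\rangle=0\quad\text{for all }a\in[n]\tag{A.1}$$

whenever $S(i)>0$. If (3.2) is unbounded, we can arrange that (A.1) holds whenever $S(i)\ge0$.

*Proof.* Call a tuple normalized if all its determinants equal one. The minimum of $\mathcal L$ over the rescalings of a normalized tuple is $1+\log(Q/nm)$. So (3.2) amounts to minimizing $Q$ over the closed set of normalized tuples in $\mathcal F$.

If the minimum is not attained, take a minimizing sequence. Then $\tau_t=\max_k\log\|\Omega_k^{(t)}\|$ tends to infinity. The logarithms of the eigenvalues lie in $[-q\tau_t,\tau_t]$. Along a subsequence the graphs are constant and the stated limits exist. In the eigenbases, $Q$ is a sum of squared coefficients with weights $\exp(\tau_t(S(i)+o(1)))$. Since $Q$ is bounded, (A.1) follows for $S(i)>0$.

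In the unbounded case, let $\phi(x)$ be the minimum of $Q$ over normalized tuples in $\mathcal F$ whose factors have trace at most $x$. This function is semialgebraic and tends to zero, so eventually $\phi(x)\le x^{-\delta}$. Use its minimizers at $x=t$, with $\tau_t=\log t$. Now $Q\le\exp(-\delta\tau_t)$, which gives (A.1) for $S(i)\ge0$. The weights cannot all vanish, because the data are nonzero. ∎

A *leading space* of mode $k$ is a space $\operatorname{span}(v_{k,1},\dots,v_{k,b})$ with $b=m_k$ or $w_k(b)>w_k(b+1)$. The eigenvalues may diverge on several scales, so we cannot simply treat it as the range of a sparse matrix. The next lemma shows that it still has few parameters.

**Lemma A.2.** Let $V$ be a leading space of mode $k$, of dimension $b$.

(a) The flag of leading spaces contained in $V$ lies in a family of dimension at most $e_k+b$.

(b) Both $V$ and $V^\perp$ are direct sums of subspaces supported on connected components of $G_k$.

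(c) Let $H$ be the set of vertices of degree greater than $\Delta\ge0$. Then $V\subseteq V'\oplus\mathbb R^H$, where $V'\subseteq\mathbb R^{H^c}$ has dimension at most $b$ and lies in a family of dimension at most $b\Delta$. Consequently, $V$ lies in a family of dimension at most $3b\sqrt{e_k}$.

(d) If $k=K$ and $YV=0$, then $e_K\ge\binom{N+1}{2}$.

*Proof.* (a) Write $\Omega_k^{(t)}=P\Lambda P^\top+P'\Lambda'P'^\top$, separating the top $b$ eigenvalues from the rest. Then $\|\Lambda'\|\|\Lambda^{-1}\|\to0$. Choose a set $I$ of $b$ rows on which the limit of $P$ is invertible. We have

$$(\Omega_k^{(t)})_{:,I}\,(P_I^\top)^{-1}\Lambda^{-1}=P+o(1).\tag{A.2}$$

Thus $V$ is the limit of the spans of the columns indexed by $I$. The index sets for nested leading spaces can be chosen nested, by extending sets of independent rows. The whole flag is therefore a limit of flags determined by $b$ columns. These columns have at most $e_k+b$ free entries.

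(b) The spectral projections of $\Omega_k^{(t)}$ are block diagonal along the components, and so are their limits.

(c) Rescale $\Omega_k^{(t)}$ so that its top $b$ eigenvalues tend to infinity and the others tend to zero. Consider its principal submatrix on $H^c$. By interlacing, we can pass to a subsequence along which $b'\le b$ of its eigenvalues tend to infinity, the rest are bounded, and its eigenvectors converge. Let $V'$ be the limit of its top $b'$ eigenspace.

By (A.2), $V'$ is a limit of spans of $b'$ columns of the submatrix. Up to scale, each column has at most $\Delta$ free entries. So $V'$ lies in a family of dimension at most $b\Delta$.

Any $x\in\mathbb R^{H^c}$ orthogonal to $V'$ is a limit of vectors $x_t\in\mathbb R^{H^c}$ with $x_t^\top\Omega_k^{(t)}x_t$ bounded. The projection of $x_t$ on the top $b$ eigenspace of $\Omega_k^{(t)}$ then tends to zero, so $x\perp V$. This proves the inclusion.

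Given $V'$, the choice of $V$ inside $V'\oplus\mathbb R^H$ has at most $b|H|$ parameters. Taking $\Delta=\sqrt{2e_k}$ gives $|H|\le\sqrt{2e_k}$, and the last claim follows.

(d) A subsequential limit $M$ of $\Omega_K^{(t)}/\|\Omega_K^{(t)}\|$ is nonzero, symmetric and supported on $G_K$. Its range lies in $V$, so $YM=0$. Every nonzero column of $M$ therefore has at least $N+1$ nonzero entries. By symmetry, at least $N+1$ vertices have degree at least $N$. ∎

Let $J$ be a set of index tuples on which (A.1) holds. Suppose that $J$ is upward closed: if $i\in J$ and $w_k(i_k')\ge w_k(i_k)$ for all $k$, then $i'\in J$. Put $b_k=\max\{i_k:i\in J\}$. The span of the tensors $\bigotimes_kv_{k,i_k}$, $i\in J$, depends only on the leading spaces of dimension at most $b_k$ in each mode. Orthogonality to this span imposes $n|J|$ independent linear conditions on the data. Lemma A.2(a) and the counting principle give

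$$n|J|\le e+\sum_kb_k.\tag{A.3}$$

### A.2 Two Lemmas on Weights

From here to the end of Section B.2, the symbols $\Pr$ and $\mathbb E$ refer to independent uniform indices $i_k\in[m_k]$.

**Lemma A.3.** Let $f$ and $f'$ be nonincreasing functions on $[p]$ and $[q]$, with $\mathbb Ef+\mathbb Ef'\ge g$.

(a) There are $u,b$ with $u/p+b/q>1$ and $f(u)+f'(b)\ge g$.

(b) If $f$ and $f'$ are not both constant, there are $u,b$ with $u/p+b/q\ge1$ and $f(u)+f'(b)>g$.

*Proof.* The step function $F(x)=f(\lceil xp\rceil)+f'(\lceil(1-x)q\rceil)$ has integral at least $g$ over $(0,1)$. So $F(x)\ge g$ at some irrational $x$, which proves (a).

Part (b) is immediate if $F>g$ somewhere. Otherwise $F=g$ at all irrational points, and $f$ must be nonconstant. Choose $u$ with $f(u)>f(u+1)$, and put $b=\lceil(1-u/p)q\rceil$. Evaluating $F$ just to the right of $u/p$ gives $f(u+1)+f'(b)=g$. Hence $f(u)+f'(b)>g$. ∎

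**Lemma A.4.** Let $w_1,\dots,w_K$ be nonincreasing, of mean zero, and not all zero. For $0<\eta<1$, put $\theta=\eta^2/K$ and $\mu_k=w_k(\lceil\theta m_k\rceil)$. Then $\Pr(w_k>\mu_k)<\theta\le\Pr(w_k\ge\mu_k)$, and at least one of the following holds.

1. $w_K(1)+\sum_{k<K}w_k(m_k)>0$.
2. $\Pr(S>0)\ge\theta^K$.
3. For some $j<K$, we have $w_j(1)>\mu_j$ and $\Pr(S>0\mid i_j=1)\ge1-\eta$.
4. $\Pr(S>0,\ w_K>\mu_K)\ge(1-\eta)/p$.

*Proof.* The quantile bounds follow from the definition of $\mu_k$. Suppose that 1 and 2 fail. The failure of 2 gives $g:=-\sum_k\mu_k\ge0$. Put $x_k=w_k-\mu_k$. Then
$$S=\sum_kx_k^+-\Big(g+\sum_kx_k^-\Big),\qquad L:=g+\sum_k\mathbb Ex_k^-=\sum_k\mathbb Ex_k^+ .$$
Here $L>0$, since otherwise every $w_k$ would be constant. If $x_k(i)>0$, independence and Markov's inequality give

$$\Pr(S>0\mid i_k=i)\ge1-L/x_k(i).\tag{A.4}$$

So 3 holds if $x_j(1)\ge L/\eta$ for some $j<K$. Otherwise $\mathbb Ex_K^+\ge L-(K-1)\theta L/\eta$. The failure of 1 gives
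$$x_K(1)\le g+\sum_{k<K}x_k^-(m_k)\le pL .$$
Applying (A.4) to mode $K$, we obtain
$$\Pr(S>0,\ x_K>0)\ge\frac{\mathbb E(x_K-L)^+}{pL}\ge\frac{\mathbb Ex_K^+-\theta L}{pL}\ge\frac{1-\eta}{p}.\qquad∎$$

## B PROOFS OF THE MAIN THEORY

### B.1 Proof of Theorem 4.1

**Part (i).** Take $A=\operatorname{diag}(1,0,\dots,0)$. Apply Lemma 3.2(b) to the matrix whose columns are the first rows of $X_1,\dots,X_h$. The resulting $B$ has rank $q-h$, and $AX_aB=0$ for all $a$. Since $q>hp$, we have $1/p+(q-h)/q>1$. So Lemma 3.1 applies with at most $\max(h-1,1)q$ edges, all in mode $K$.

Alternatively, take $A=I$ and $B=vv^\top$, where $v\ne0$ is supported on $N+1$ coordinates and $Yv=0$. This uses at most $\binom{N+1}{2}$ edges, again in mode $K$.

**Part (ii).** Suppose that there is no solution, and apply Lemma A.1. We show that $e\ge(1-o(1))E$. We may assume that $e_K<\binom{N+1}{2}$. By Lemma A.2(d), $Y$ then annihilates no leading space.

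*The case $h\ge2$.* Fix $\eta$ and apply Lemma A.4. Alternative 1 is excluded, since it would make $Y$ annihilate the smallest leading space of mode $K$. Under alternative 2, inequality (A.3) gives $e\ge\theta^Khpq-Kq$, which is at least $hq$ for large $p$.

Under alternative 3 take $J=\{S>0,\ w_j>\mu_j\}$. Under alternative 4 take the same set with $j=K$. In both cases $J$ is upward closed, $n|J|\ge(1-\eta)hq$, and $b_j<\theta m_j$. We claim that
$$b_{K-1}+b_K\le(1+\theta)q .$$
This is clear for $j\ge K-1$. For $j\le K-2$ we have $1\le b_j<\theta m_j\le\theta h$, so $p<q/h<\theta q$, and the claim follows again.

Also $\sum_{k\le K-2}m_k\le h<q/p$. For $p\ge1/\eta$, inequality (A.3) therefore yields
$$e\ge(1-\eta)hq-(1+\theta+1/p)q\ge(1-4\eta)(h-1)q .$$

*The case $h=1$.* Now $K=2$, $n=1$, and $Y$ is $p\times q$. Apply Lemma A.3(b) to $w_1,w_2$ with $g=0$, and increase $u$ and $b$ to the ends of their level sets. We obtain leading spaces $U,V$, of dimensions $u,b$, with $U^\top YV=0$ and $b\ge(p-u)q/p$. The value $u=p$ has been excluded, so three cases remain.

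- If $2\le u\le p-2$, then (A.3) gives $ub\le e+u+b$. Since $b-1\ge(p-u-1)q/p$, we get $e\ge(u-1)(b-1)-1\ge(1-3/p)q-1$.

- If $u=p-1$, the line $U^\perp$ is supported on one component of $G_1$, by Lemma A.2(b). That component has at most $e_1+1$ vertices, so $U$ lies in a family of dimension at most $e_1$. Counting gives $(p-1)b\le e_1+e_2+b$, and hence $e\ge(1-2/p)q$.

- If $u=1$, then $U$ is spanned by a vector $z$ with at most $e_1+1$ nonzero entries. All square submatrices of $Y$ are nonsingular, so $Y^\top z\in V^\perp$ has at most $e_1$ zero entries. The graph $G_2$ has at least $q-e_2$ components. Each component on which $Y^\top z$ is nonzero contributes a dimension to $V^\perp$. Thus $q-b\ge q-e_2-e_1$, and $e\ge b\ge(1-1/p)q$. ∎

### B.2 Proof of Theorem 4.3

Since $p\le q<hp$, we have $h\ge2$.

**Part (i).** The $N$ rows of $Y$ are dependent. So there are $z_1,\dots,z_h\in\mathbb R^p$, not all zero, with $\sum_aX_a^\top z_a=0$. Put $j=\lceil p^2/e_{K-1}\rceil\le2p^2/e_{K-1}$. The first hypothesis gives $hjr<p$.

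Split $[p]$ into $j$ blocks of size at most $\lceil p/j\rceil$. Let $U$ be the span of the restrictions of all the $z_a$ to all the blocks, and let $u=\dim U\le hj$. The orthogonal projection $A$ onto $U$ is block diagonal, so $e(A)\le p^2/j\le e_{K-1}$.

Every $z_a$ lies in $U$, so $W=\sum_aX_a^\top U$ has dimension at most $hu-1$. Therefore
$$p\dim W\le(hu-1)p=uq+ur-p<uq .$$
Lemma 3.2(a) gives $B\succeq0$ with kernel $W$ and $e(B)\le h^2jq\le e_K$. We have $AX_aB=0$ for all $a$, and the last display is the rank condition of Lemma 3.1.

**Part (ii).** If $e=0$, the arithmetic–geometric mean inequality bounds $Q$ away from zero on normalized tuples. So $e\ge1$. By choosing $c_h$ small, we may then assume that $q$ is large in terms of $h$. We use Lemma A.1 in its unbounded form.

*Step 1: reduction to two modes.* Put $\theta=1/(2h)$. Let $\mu_k=w_k(1)$ for $k\le K-2$, and $\mu_k=w_k(\lceil\theta m_k\rceil)$ for the last two modes. Write $x_k=w_k-\mu_k$ and $g=-\sum_k\mu_k$, so that $S=\sum_kx_k-g$.

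If $g\le0$, then $S\ge0$ on at least $\theta^2pq$ tuples. Inequality (A.3) gives $e\ge\theta^2pq-2q-h$, contradicting $e\le c_hq^2$. Hence $g>0$.

Let $\alpha=\sum_{k\le K-2}(w_k(1)-w_k(m_k))$. These modes have mean-zero weights and $m_k\le h$, so $\sum_{k\le K-2}\mu_k\ge\alpha/h$. For the last two modes define the nonincreasing functions $f_k=(x_k-\alpha)^+-x_k^-$. Since $\Pr(x_k>0)<\theta$,
$$\mathbb Ef_{K-1}+\mathbb Ef_K\ge-\mu_{K-1}-\mu_K-2\theta\alpha\ge g .$$

By Lemma A.3(a), there are $u,b$ with $u/p+b/q>1$ and $f_{K-1}(u)+f_K(b)\ge g$. One of these two values is positive. We always have $x_k\ge f_k$, and $x_k=f_k+\alpha$ wherever $f_k>0$. Thus $x_{K-1}(u)+x_K(b)\ge g+\alpha$.

It follows that $S(i)\ge0$ whenever $i_{K-1}\le u$ and $i_K\le b$, whatever the other indices are. Increase $u$ and $b$ to the ends of their level sets. We obtain leading spaces $U,V$ with

$$U^\top X_aV=0\quad\text{for all }a\in[h],\qquad u/p+b/q>1.\tag{B.1}$$

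For fixed $U$ and $V$, these are $hub$ independent linear conditions.

*Step 2: $U$ is small.* The Grassmannian containing $U$ has dimension $u(p-u)$. Lemma A.2(c) and counting give $hub\le u(p-u)+3b\sqrt{e_K}$. By (B.1), $p-u<bp/q\le b$. Hence $3\sqrt{e_K}\ge(h-1)u$. For small $c_h$ this forces $u\le p/(4h)$, and then $b>7q/8$.

*Step 3: the edges of mode $K-1$.* The map $(z_a)\mapsto\sum_aX_a^\top z_a$ sends $U^h$ into $V^\perp$. Its kernel therefore has dimension at least
$$d:=hu-(q-b)>hu-uq/p=ur/p .$$
As $d$ is an integer, also $d\ge1$.

Apply Lemma A.2(c) with $\Delta=8he_{K-1}/p$, so that $|H|\le p/(4h)$. Then $U$ is contained in a space $\widetilde U$ of dimension $\tilde u\le p/(2h)$, and $\widetilde U$ lies in a family of dimension at most $u\Delta$.

For fixed $\widetilde U$, the same map on $\widetilde U^h$ is a $q\times h\tilde u$ matrix that depends linearly and surjectively on the data. Having nullity at least $d$ is a condition of codimension $d(q-h\tilde u+d)\ge dq/2$. The counting principle gives $u\Delta\ge dq/2$, so

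$$e_{K-1}\ge\frac{dpq}{16hu}\ge\frac{q}{16h}\max\Big(r,\frac pu\Big).\tag{B.2}$$

This proves the first inequality of (ii). For small $c_h$, it also excludes $u=1$.

*Step 4: the edges of mode $K$.* Count the conditions (B.1) again, now using Lemma A.2(a) for $V$. We get $hub\le up+e_K+b$. Since $u\ge2$ and $b>7q/8$,
$$e_K\ge(2u-1)b-uq\ge uq/4 .$$
Multiplying by (B.2) proves the second inequality.

**Part (iii).** If $e^\dagger\le c_hq^2$, the lower bound follows from (ii) and $p>q/h$. Otherwise it follows from $r+\sqrt q\le hq$.

For the upper bound, put $\bar e=\lceil2hq(r+\sqrt q)\rceil$. If $\bar e\le\binom p2$, apply (i) with $e_{K-1}=e_K=\bar e$. Otherwise use complete graphs in all modes, which needs at most $C_h\bar e$ edges. They make (3.2) unbounded because $R<0$. ∎

### B.3 Proof of Theorem 4.6

In this proof all constants depend only on $K$, and probabilities refer to the data. Put $\ell=\log(\nu q)\ge1$, and note that $nm<q^2$. The log-likelihood ratio is $\Lambda(\Omega)=\frac{nm}{2}(\mathcal L(\Omega^*)-\mathcal L(\Omega))$. For each fixed $\Omega$, a Gaussian integral gives

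$$\mathbb E\exp\big(\tfrac12(\Lambda(\Omega)+nD(\Omega))\big)=1.\tag{B.3}$$

Call $\Omega\in\mathcal F$ *competitive* if $\det\Omega_k=1$ for $k<K$, $Q(\Omega)=nm$ and $\Lambda(\Omega)\ge0$. Optimizing the scale turns any feasible tuple with $\Lambda\ge0$ into a competitive one, without increasing $\mathcal L$.

It suffices to prove (4.1) for all competitive tuples. Indeed, a bound on $D$ bounds the spectrum of $\Omega^\otimes$ above and below. The competitive tuples then form a nonempty compact set, so a solution exists. Every solution has the same Kronecker product as a competitive tuple.

For a competitive $\Omega$, let $t$ be the least integer $t\ge\ell$ such that the eigenvalues of $\Omega_1,\dots,\Omega_{K-1}$ lie in $[\exp(-t),\exp(t)]$.

*Step 1: two bounds on the data.* By Markov's inequality, with probability at least $1-1/(8q)$,
$$\|Y\|_F^2\le\nu^KQ(\Omega^*)\le8\nu^Kq^3 .$$

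Put $s=\lfloor N/2\rfloor$ and $\delta=\nu^{-K/2}q^{-3}$. Given the other columns, a column of $Y$ is Gaussian with covariance at least $\nu^{-K}I$. Its distance from the span of $s-1$ specified other columns is thus below $\delta$ with probability at most $q^{-3(N-s+1)}$. There are at most $q^s$ such choices. With probability at least $1-q^{-3}$, therefore,

$$\|Yx\|\ge\delta\|x\|_\infty\quad\text{for all }x\text{ with at most }s\text{ nonzero entries}.\tag{B.4}$$

*Step 2: an upper bound on $\Omega_K$.* Write $M=\Omega_K$ and $\rho=\operatorname{tr}(YMY^\top)$. Then $\rho\le\exp(Kt)Q(\Omega)\le\exp(Kt)q^2$. For small $c_K$ we have $2e\le s^2$. So the set $H$ of vertices of degree at least $s$ in $M$ has size at most $s$.

For $i\notin H$, the column $M_{:,i}$ has at most $s$ nonzero entries. Since $M\succeq M_{:,i}M_{:,i}^\top/M_{ii}$, inequality (B.4) gives $M_{ii}\le\rho/\delta^2$.

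Write $M=FF^\top$, and split the rows of $F$ into $F_H$ and $F_{H^c}$. We have just shown that $\|F_{H^c}\|_F^2\le q\rho/\delta^2$. Applying (B.4) to the columns of $F_H$ gives
$$\delta s^{-1/2}\|F_H\|_F\le\|Y_{:,H}F_H\|_F\le\sqrt\rho+\|Y\|\,\|F_{H^c}\|_F .$$
Hence $\|\Omega_k\|\le\exp(C_1t)$ for every $k$, including $k=K$.

*Step 3: rounding upward.* Put $\gamma=\exp(-C_2t)$ and $\xi=1/(2Kq^2)$. Round each factor as follows.

- On its non-isolated vertices, round the entries to the nearest multiples of $\gamma$ and add $q\gamma$ to the diagonal.
- At each isolated vertex, round the diagonal entry up to the grid $\{\gamma(1+\xi)^i:i=0,1,\dots\}$.

The resulting tuple $\Omega'$ satisfies
$$\Omega_k\preceq\Omega_k'\preceq(1+\xi)\Omega_k+2q\gamma I .$$
For large $C_2$, Steps 1 and 2 give
$$Q(\Omega')\le(1+\xi)^Knm+\gamma\exp(Ct)\le Q(\Omega)+2 .$$
The eigenvalues in the definition of $D$ increase on passing to $\Omega'$, and $\psi$ is $\frac12$-Lipschitz. Thus

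$$nD(\Omega)-nD(\Omega')\le\frac n2\log\frac{\det\Omega'^\otimes}{\det\Omega^\otimes}\le\Lambda(\Omega')-\Lambda(\Omega)+1.\tag{B.5}$$

Let $\mathcal N_t$ be the set of roundings of all tuples in $\mathcal F$ whose factors have norm at most $\exp(C_1t)$. This set does not depend on the data. There are at most $\exp(Ce\ell)$ choices of graphs. At most $3e$ entries are rounded additively, each to one of $\exp(Ct)$ values. At most $Kq$ entries are rounded multiplicatively, each to one of $Ctq^2$ values. So
$$\log|\mathcal N_t|\le C\big(et+q\log(qt)\big).$$

Apply Markov's inequality to (B.3), with a union bound over $\mathcal N_t$ and failure probability $1/(4qt^2)$ for each $t$. Together with Step 1, the total failure probability is at most $1/q$. Outside the failure event, (B.5) and $\Lambda(\Omega)\ge0$ show that every competitive tuple satisfies

$$nD(\Omega)\le C_3\big(et+q\log(qt)\big).\tag{B.6}$$

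*Step 4: $t$ is logarithmic.* Suppose that $t>6\ell$. By minimality of $t$, some $\Omega_j$ with $j<K$ has condition number at least $\exp(t-1)$. The extreme log-eigenvalues of $(\Omega_j^*)^{-1}\Omega_j$ then differ by at least $t-1-2\log\nu$.

For each choice of the other indices, pair the two terms of $D$ that use these extreme eigenvalues. This gives $m/m_j$ disjoint pairs. Since $\psi(x)+\psi(y)\ge|x-y|/2-2\log2$ and $nm/m_j\ge hq$,
$$nD(\Omega)\ge hq\,(t/2-3\ell).$$
We have $e\le c_Khq$. If $C_3c_K\le1/4$, comparison with (B.6) gives $t/4\le3\ell+C_3\log(qt)$. In all cases, then, $t\le C\ell$. Substituting this into (B.6) proves (4.1).

*Step 5: the Frobenius bound.* Let $y_1,\dots,y_q$ be the log-eigenvalues of $(\Omega_K^*)^{-1}\widehat\Omega_K$. With the stated scales, the corresponding log-eigenvalues in every other mode have mean zero. Convexity of $\psi$ gives $N\sum_i\psi(y_i)\le nD(\widehat\Omega)$.

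Split the spectral decomposition of $(\Omega_K^*)^{-1/2}\widehat\Omega_K(\Omega_K^*)^{-1/2}-I$ according to whether $y_i\le1$. This gives $\widehat\Omega_K=\Omega_K^*+M_1+M_2$, where $M_2\succeq0$ and
$$\|M_1\|_F^2\le C\nu^2\sum_i\psi(y_i),\qquad\operatorname{rank}M_2\le C\sum_i\psi(y_i).$$

The matrix $\Omega_K^*+M_2$ has at most $\operatorname{rank}M_2$ eigenvalues above $\nu$. Hence $\Pi(\Omega_K^*+M_2)-\Omega_K^*$ has rank at most $2\operatorname{rank}M_2$ and norm at most $\nu$. Finally, $\Pi$ is the Frobenius projection onto a convex set, so it is nonexpansive. Therefore
$$\|\Pi(\widehat\Omega_K)-\Omega_K^*\|_F\le\|M_1\|_F+\nu\sqrt{2\operatorname{rank}M_2},$$
which proves (4.2). ∎
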